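\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathbb D}
\newcommand{\Hall}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\hx}{\widehat\xi}

\begin{document}
\title{Trimming an unknown number of extremes:\\
optimal rates, exact constants and the limits of adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The trimmed Hill estimator is known to be rate optimal in the Hall class when the second
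order parameter is given and the number of corrupted extremes has a given, small bound.
We remove these restrictions. Consider any list of error requirements for different tail
classes, numbers of outliers and confidence levels. We show that one series condition
decides, for every sample size and up to a constant factor, whether a single estimator can
meet them all. When the condition holds, a data-driven combination of trimmed Hill
estimators does so. In the Hall class this gives the minimax rate under heavy contamination,
which answers a question of Bhattacharya, Kallitsis and Stoev. The rate is attained without
knowing the level of contamination. If the second order parameter is also unknown, the best
possible error jumps by a power of the sample size at an explicit number of outliers. For
accuracies above the noise level we obtain a criterion with exact constants. In particular,
not knowing the number of corrupted extremes costs exactly a factor of two.
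\end{abstract}

\section{Introduction}

How accurately the index of a heavy tail can be estimated is a classical question of extreme
value theory. For clean data, the estimator of Hill \cite{hill} attains the lower bound of
Hall and Welsh \cite{hw}, and finer minimax bounds are given in \cite{drees,novak}. Much less
is known when the largest observations cannot be trusted.

Let $X_1,\dots,X_n$ be positive i.i.d.\ variables whose distribution function $F$ satisfies
\begin{equation}
Q(t):=F^{-1}(1-1/t)=t^{\xi}L(t),\qquad t>1,
\end{equation}
with $L$ slowly varying. We take the \emph{tail index} $\xi$ in $(0,1]$. Any other known upper
bound on $\xi$ is reduced to this one by a power transformation. The \emph{Hall class}
$\Hall(B,\rho)$, with $B,\rho>0$, consists of those $F$ for which, for some $\sigma>0$,
\begin{equation}
|L(t)/\sigma-1|\le Bt^{-\rho},\qquad t>1 .
\end{equation}
Write $X_{[1]}\ge\dots\ge X_{[n]}$ for the order statistics, and $Y_{[1]}\ge\dots\ge Y_{[n]}$ for
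those of the observed, possibly corrupted, sample. Bhattacharya, Kallitsis and Stoev \cite{bks}
introduced the \emph{trimmed Hill estimator}, which can be written as
\begin{equation}\label{e:trim}
\hx_{k_0,k}=\frac1{k-k_0}\sum_{i=k_0+1}^{k} i\log\frac{Y_{[i]}}{Y_{[i+1]}},\qquad 0\le k_0<k<n .
\end{equation}
Their optimality theorem \cite[Theorem 3.5]{bks} states that if $k\propto n^{2\rho/(2\rho+1)}$
and $h(k)=o(k)$, then
\begin{equation}\label{e:bks}
\max_{0\le k_0<h(k)}|\hx_{k_0,k}-\xi|=O_P\big(n^{-\rho/(2\rho+1)}\big)
\end{equation}
for clean samples, uniformly over the members of the Hall class with index $\xi$. Thus $o(k)$
corrupted extremes can be discarded at no cost in rate, provided that $\rho$ and a bound on
their number are known. The minimax rate under heavier contamination is posed there as an open
problem. The later version \cite[Remark 3.4]{bks2} observes that upper bounds extend to this
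case, but gives no lower bound. A data-driven choice of $k_0$, and a joint choice of $k_0$ and
$k$, are also proposed in \cite{bks}. Their estimation errors are studied by simulation.

For clean data, the choice of $k$ has a developed theory \cite{dk,ck,bt,lst}. Carpentier and
Kim \cite{ck} and Boucheron and Thomas \cite{bt} showed that for unknown $\rho$ the optimal rate
is $(\log\log n/n)^{\rho/(2\rho+1)}$. Trimming was considered earlier in \cite{bs,bfgm}, and Zou
\emph{et al} \cite{zds} treat the different problem in which extremes are missing. The closest
work on adaptation under contamination is that of Liu and Gao \cite{lg} on density estimation.
They proved that under arbitrary contamination one can adapt, up to logarithms, to the
smoothness or to the proportion of outliers, but not to both. Such a result leaves open which
compromises are possible. Here we determine all of them for the tail index.

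In Section \ref{s:model} we give a finite-sample bound for \eqref{e:trim} that allows for
corrupted extremes and for outliers anywhere in the sample. Section \ref{s:opt} contains the
main result, Theorem \ref{t:main}. It is a condition that is necessary and sufficient, up to a
constant factor, for an arbitrary family of error guarantees to be met by one estimator. It
implies that with $m$ corrupted extremes the minimax rate in $\Hall(B,\rho)$ is
\[
n^{-\rho/(2\rho+1)}\vee (m/n)^{\rho},\qquad 0\le m\le n/4,
\]
and that one estimator attains this rate for all $m$, with no logarithmic loss (Corollary
\ref{c:rate}). Theorem \ref{t:exact} sharpens the criterion to exact constants when the required
accuracies are above the noise level. The estimator is constructed in Section \ref{s:algo}. In
Section \ref{s:adapt} we find how much contamination an estimator that adapts to $\rho$ can
withstand. Section \ref{s:disc} lists what remains open, and most proofs are in the Appendix.

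\section{The Trimmed Hill Estimator under Contamination}\label{s:model}

We allow two kinds of outliers.

\begin{definition}
An \emph{$(m,s)$-corruption} of the sample is obtained in two steps. First the $m$ largest
observations are replaced by arbitrary values not smaller than $X_{[m+1]}$. Then at most $s$
observations are replaced by arbitrary positive values. The choices may be random and may depend
on $F$ and on the whole sample. An \emph{estimator} is a measurable function of the resulting
order statistics $Y_{[1]},\dots,Y_{[n]}$.
\end{definition}

The case $s=0$ is the contamination for which \eqref{e:trim} was designed, and $m=0$ is the usual
adversarial model. The set of corruptions grows with $m$ and $s$, and
\begin{equation}\label{e:inter}
X_{[i+s]}\le Y_{[i]}\le X_{[i-s]},\qquad m+s<i\le n-s .
\end{equation}

We describe $F$ by $q(u):=\log Q(1/u)$, $0<u<1$. For $0<w\le1$ and $0\le\Delta\le1/2$, let
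$G_{w,\Delta}$ be the distribution with
\begin{equation}\label{e:G}
q(u)=\log(1/u)-\Delta\,(\log(w/u))_+ .
\end{equation}
It has tail index $1-\Delta$ and agrees below the point $1/w$ with the standard Pareto law
$G_*:=G_{1,0}$. Piecewise Pareto laws of this kind underlie the lower bounds of \cite{ck,bt}.

\begin{definition}\label{d:reg}
Let $A\ge1$. Let $b:(0,1]\to[0,\infty)$ be continuous and nondecreasing, with $b(0+)=0$ and
$b(1\wedge2u)\le Ab(u)$. A class $\mathcal C$ is \emph{$A$-regular with envelope $b$} if
\begin{enumerate}
\item[(a)] every $F\in\mathcal C$ satisfies
$|q(v)-q(u)-\xi\log(u/v)|\le b(u)(1+\log(u/v))$ whenever $0<v\le u<1$ and $b(u)\le1$;
\item[(b)] $G_{w,\Delta}\in\mathcal C$ whenever $w=1$ or $A\Delta\le b(w)$.
\end{enumerate}
For $\eps>0$ we put $b^{\leftarrow}(\eps):=\max\{u\in(0,1]:b(u)\le\eps\}$.
\end{definition}

The class $\mathcal P$ of Pareto laws ($L$ constant) is regular with $b=0$. For any $b$ as above,
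so is the von Mises class $\{|uq'(u)+\xi|\le b(u)\}$, with $q$ locally absolutely continuous. This
includes logarithmic envelopes, that is, the case $\rho=0$.

The Hall class is $A$-regular with $b(u)=3Bu^\rho$ for every $A\ge2^\rho\vee(3/\rho)$. Indeed, (a)
follows from $|\log(1+y)|\le3|y|/2$ for $|y|\le1/3$. For (b), note that $G_{w,\Delta}$ has
$L(1/u)/\sigma=1\wedge(w/u)^\Delta$, which differs from $1$ by at most
$\Delta(\log(u/w))_+\le(\Delta/\rho)(u/w)^\rho$.

\begin{remark}
The Hall class is displayed in \cite{bks} with $\sigma=1$. For the lower bound of \cite{hw} to apply,
the scale must be unknown, since otherwise $\log X_{[k]}/\log(n/k)$ gains a factor $\log n$. The
bound \eqref{e:bks} is unaffected, because \eqref{e:trim} is scale invariant.
\end{remark}

\begin{proposition}\label{p:dev}
Let $F$ satisfy Definition \ref{d:reg}(a). Suppose that $4\le k\le n/3$, $m+s\le k$, $s\le k/2$ and
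$b_*:=b(1\wedge 9k/n)\le1$. Then, for $0<\eta\le1/2$, with probability at least
$1-2e^{-k\eta^2/16}$ every $(m,s)$-corruption satisfies
\[
|\hx_{k,2k}-\xi|\le 20b_*+4\eta+\frac{8s+9}{k}.
\]
\end{proposition}

See Section \ref{s:pf2} for the proof.

\section{Optimality in Finite and Large Samples}\label{s:opt}

\subsection{The attainable error guarantees}

Fix $n$ and $A$. A \emph{requirement} is a tuple
$\theta=(\mathcal C_\theta,m_\theta,s_\theta,r_\theta,\alpha_\theta)$. Here $\mathcal C_\theta$ is
$A$-regular with envelope $b_\theta$, the integers $m_\theta\le n/4$ and $s_\theta\le n$ are
nonnegative, $r_\theta>0$, and $0<\alpha_\theta\le1/10$. An estimator $T$ \emph{meets} $\theta$ if
\[
\P_F(|T-\xi|>r_\theta)\le\alpha_\theta\quad
\text{for all $F\in\mathcal C_\theta$ and all $(m_\theta,s_\theta)$-corruptions.}
\]
A set $\Theta$ of requirements, of any cardinality, is \emph{attainable} if one estimator meets all
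its members. We write $c\Theta$ for the set obtained by multiplying every accuracy $r_\theta$ by $c$.

Let $\D=\{1,\frac12,\frac14,\dots\}$ and $\Theta(\eps)=\{\theta\in\Theta:r_\theta\le\eps\}$. Call
$\eps\in\D$ \emph{active} if $\Theta(\eps)\ne\emptyset$. For active $\eps$ put
\begin{gather*}
u(\eps)=\inf_{\theta\in\Theta(\eps)}b_\theta^{\leftarrow}(\eps),\qquad
m(\eps)=\max_{\theta\in\Theta(\eps)}m_\theta,\qquad
s(\eps)=\max_{\theta\in\Theta(\eps)}s_\theta,\\
N(\eps)=\big(n\,u(\eps)-m(\eps)-s(\eps)/\eps\big)_+ .
\end{gather*}
Our criterion is
\begin{equation}\label{e:K}
\sum_{\eps\in\D,\ \eps\ge r_\theta}\exp\{-\eps^2N(\eps)\}\le\alpha_\theta
\qquad\text{for every }\theta\in\Theta .
\end{equation}

\begin{theorem}[attainability]\label{t:main}
Let $C=404A^4$. For every $n$ and every set of requirements $\Theta$:
\begin{enumerate}
\item[(i)] if $\Theta$ satisfies \eqref{e:K}, then $C\Theta$ is attainable;
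\item[(ii)] if $\Theta$ is attainable, then $C\Theta$ satisfies \eqref{e:K}.
\end{enumerate}
\end{theorem}

Part (i) is proved in Section \ref{s:algo} and part (ii) in Section \ref{s:pf3}.

The number $N(\eps)$ is an effective sample size. About $nu(\eps)$ extremes have bias at most $\eps$.
Each corrupted extreme removes one of them, and each unrestricted outlier removes $1/\eps$ of them.
The three extrema that define $N(\eps)$ may come from \emph{different} requirements. An estimator
that promises accuracy $\eps$ for a large class without outliers, and for a small class with many
outliers, must pay for both difficulties together.

\subsection{The minimax rate in the Hall class}

Put
\[
\psi_\rho(m,s,\alpha)=\Big(\frac{\log(1/\alpha)}n\Big)^{\rho/(2\rho+1)}\vee
\Big(\frac mn\Big)^{\rho}\vee\Big(\frac sn\Big)^{\rho/(\rho+1)} .
\]

\begin{corollary}[optimal rate]\label{c:rate}
There are $c,c'>0$, depending only on $B$ and $\rho$, such that:
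\begin{enumerate}
\item[(i)] One estimator, depending only on $(n,B,\rho)$, meets
$(\Hall(B,\rho),m,s,c'\psi_\rho(m,s,\alpha),\alpha)$ for all $m\le n/4$, $s\le n$ and $\alpha\le1/10$.
\item[(ii)] If an estimator meets both $(\Hall(B,\rho),0,0,r,\alpha)$ and $(\mathcal P,m,s,r,\alpha)$,
then $r\ge c\,(1\wedge\psi_\rho(m,s,\alpha))$. In particular, this holds if it meets
$(\Hall(B,\rho),m,s,r,\alpha)$.
\end{enumerate}
\end{corollary}

The proof is in Section \ref{s:pf3}. If $(m,s,\alpha)$ is known and $\psi=\psi_\rho(m,s,\alpha)$ is
small, a single trimmed Hill estimator attains the rate: take $k=\lceil2n\psi^{1/\rho}\rceil$ and
$\eta=4\psi$ in Proposition \ref{p:dev}. An estimator that ignores the top $k_0$ order statistics is
unchanged by $(k_0,0)$-corruptions, so (ii) bounds its error even on clean data. This settles the
problem left open in \cite{bks}. Beyond $k_0\asymp n^{2\rho/(2\rho+1)}$ the optimal rate is
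$(k_0/n)^\rho$, and trimming achieves it.

\subsection{Exact constants}

Let $\lambda_n=\log\log n$ and $\varphi_n(\rho)=(\lambda_n/n)^{\rho/(2\rho+1)}$. Fix $\alpha$, a compact
set $\mathcal K\subset(0,\infty)^2$ and $\gamma>0$. Let $\Theta_n$ consist of requirements
$(\Hall(B,\rho),m,0,r,\alpha)$ such that, uniformly over $\Theta_n$,
\begin{equation}\label{e:regime}
(B,\rho)\in\mathcal K,\qquad m\le n^{1-\gamma},\qquad r\le n^{-\gamma},\qquad
r/\varphi_n(\rho)\to\infty .
\end{equation}
For two requirements $\theta_1,\theta_2$, possibly equal, define for $u,v\ge0$
\[
\beta(u)=B_1u^{\rho_1}+B_2u^{\rho_2},\qquad
\Omega(v)=\inf_{x>0}\frac{\beta(v)+\beta(ve^x)}{x},
\]
and set
\[
\Gamma_n=\sup_{\theta_1,\theta_2\in\Theta_n}\frac{\Omega((m_1\vee m_2)/n)}{r_1+r_2}.
\]

\begin{theorem}[exact criterion]\label{t:exact}
Assume \eqref{e:regime}. If $\limsup\Gamma_n<1$, then $\Theta_n$ is attainable for all large $n$, with
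error probabilities tending to zero uniformly. If $\liminf\Gamma_n>1$, then $\Theta_n$ is not
attainable for any large $n$.
\end{theorem}

The proof is in Section \ref{s:pf3}. The function $\Omega$ is a modulus of continuity between two
classes, in the spirit of Donoho \cite{donoho} and Cai and Low \cite{cl}.

\begin{corollary}\label{c:two}
Fix $B,\rho$ and $2\rho/(2\rho+1)<a_1<a_2<1$. Let
\[
e_n(m)=\kappa\rho B\,(m/n)^\rho,\qquad \kappa=\min_{x>0}\frac{1+e^x}{x}=3.591\ldots,
\]
and consider the requirements $(\Hall(B,\rho),m,0,c\,e_n(m),\alpha)$ with $n^{a_1}\le m\le n^{a_2}$.
For large $n$, any one of them can be met if $c>1$, and cannot if $c<1$. All of them can be met by
the same estimator if $c>2$, and cannot if $c<2$.
\end{corollary}

\begin{proof}
Here $\Omega(m/n)=2e_n(m)$. So $\Gamma_n=1/c$ for a single requirement. For the whole family,
$\Gamma_n=\max 2e_n(m_1\vee m_2)/(c\,e_n(m_1)+c\,e_n(m_2))\to2/c$.
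\end{proof}

\subsection{On the normal limit}

For $h=o(k)$, the estimator $\hx_{h,k}$ has the same normal limit as the Hill estimator under a second
order condition \cite[Corollary 3.4]{bks}. This limit can be combined with protection against every
level of contamination. The loss in rate can be made arbitrarily slow, but it cannot be avoided.

\begin{proposition}\label{p:normal}
Let $k\propto n^{2\rho/(2\rho+1)}$, $h=o(k)$ and $a_n\sqrt k\to\infty$.
\begin{enumerate}
\item[(i)] Some estimator satisfies Corollary \ref{c:rate}(i) with accuracy $a_n+c'\psi_\rho$, and equals
$\hx_{h,k}$ with probability tending to one for each $F\in\Hall(B,\rho)$ under $(h,0)$-corruptions.
\item[(ii)] Suppose that $\sqrt k(T_n-\hx_{0,k})\to0$ in probability for clean samples from $G_*$. Then
$\sqrt k|T_n-1|\to\infty$ in probability under suitable $(m_n,0)$-corruptions of these samples with
$m_n=o(k)$.
\end{enumerate}
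\end{proposition}

The proof is in Section \ref{s:pf3}.

\section{Data-driven choice of the trimming}\label{s:algo}

Let $\Theta$ satisfy \eqref{e:K} and put $C_1=101A^4$. Every active $\eps$ has
\begin{equation}\label{e:two}
\eps^2N(\eps)\ge\log10>2 .
\end{equation}
Since $N(\eps)\le n$, only finitely many $\eps$ are active.

\begin{algo}\label{a:main}\leavevmode
\begin{enumerate}
\item Set $I=[0,1]$. Visit the active $\eps\le1/C_1$ in decreasing order, performing steps 2 and 3.
\item Set $k=\lceil nu(\eps)\rceil\wedge\lfloor n/3\rfloor$ and
$J_\eps=[\hx_{k,2k}-C_1\eps,\ \hx_{k,2k}+C_1\eps]$.
\item If $I\cap J_\eps=\emptyset$, go to step 4. Otherwise replace $I$ by $I\cap J_\eps$.
\item Return the midpoint $T$ of $I$.
\end{enumerate}
\end{algo}

Intersecting confidence intervals is a form of Lepski's method \cite{lepski}. It was used to adapt
to the confidence level in \cite{dllo} and to the level of corruption in \cite{jor}. The intervals are
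ordered here by accuracy, and the number $k$ of trimmed observations need not be monotone along the way.

\begin{proof}[Proof of Theorem \ref{t:main}(i)]
Fix an active $\eps\le1/C_1$ and drop it from the notation $u,m,s,N$. By \eqref{e:two},
$n\ge nu\ge m+s/\eps+2/\eps^2$. Consequently $k\ge nu/4\ge4$, and
\[
9k/n\le16u,\qquad s\le\eps nu\le4\eps k\le k/2,\qquad 9/k\le18\eps^2\le\eps .
\]
Also $m+s\le nu$ and $m+s\le n/4+n/101\le n/3$, so $m+s\le k$. For $\theta\in\Theta(\eps)$ we have
$b_\theta(u)\le\eps$, and hence $b_\theta(1\wedge9k/n)\le A^4\eps\le1$.

Apply Proposition \ref{p:dev} with $\eta=12\eps$. Its error bound is at most
$(20A^4+48+32+1)\eps\le C_1\eps$. So for any $F$ and any corruption allowed by $\theta\in\Theta(\eps)$,
\begin{equation}\label{e:cover}
\P_F(\xi\notin J_\eps)\le2e^{-9k\eps^2}\le2e^{-2\eps^2N}\le e^{-\eps^2N}.
\end{equation}

Now fix $\theta\in\Theta$. If $r_\theta>1/(2C_1)$, then $|T-\xi|\le1\le Cr_\theta$. Otherwise let
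$\eps_\theta\in\D$ satisfy $r_\theta\le\eps_\theta<2r_\theta$. By \eqref{e:K} and \eqref{e:cover}, with
probability at least $1-\alpha_\theta$ all the $J_\eps$ with $\eps_\theta\le\eps\le1/C_1$ contain $\xi$.
Then none of them stops the algorithm, so $T\in J_{\eps_\theta}$ and
$|T-\xi|\le2C_1\eps_\theta\le Cr_\theta$.
\end{proof}

\section{Adaptivity to the second order parameter}\label{s:adapt}

Suppose now that $\rho$ is only known to lie in $[\rho_-,\rho_+]$, where $0<\rho_-<\rho_+<\infty$. Put
\[
\chi(m,s)=(m/n)^{\rho_-}\vee(s/n)^{\rho_-/(\rho_-+1)},\qquad
R(\rho,m,s)=\begin{cases}\varphi_n(\rho)&\text{if }\chi(m,s)\le\varphi_n(\rho_-),\\
\chi(m,s)&\text{otherwise.}\end{cases}
\]

\begin{corollary}[joint adaptation]\label{c:joint}
There are $c,c'>0$, depending only on $B,\rho_\pm,\alpha$, such that for all large $n$:
\begin{enumerate}
\item[(i)] One estimator meets $(\Hall(B,\rho),m,s,c'R(\rho,m,s),\alpha)$ for all
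$\rho\in[\rho_-,\rho_+]$, $m\le n/4$ and $s\le n$.
\item[(ii)] If an estimator meets $(\Hall(B,\rho_-),0,0,r_1,\alpha)$ with $r_1<c\chi(m,s)$, then it can meet
$(\mathcal P,m,s,r_2,\alpha)$ only if $r_2\ge c\chi(m,s)$.
\item[(iii)] No estimator meets $(\Hall(B,\rho),0,0,c\varphi_n(\rho),\alpha)$ for all $\rho\in[\rho_-,\rho_+]$.
\end{enumerate}
\end{corollary}

The proof is in Section \ref{s:pf5}. Part (iii) is the lower bound of \cite{ck,bt} in our setting. We
include it to show that it is a special case of \eqref{e:K}.

By (i), the optimal adaptive rate for clean data can be kept when, up to powers of $\log\log n$,
\[
m\lesssim n^{2\rho_-/(2\rho_-+1)}\qquad\text{and}\qquad s\lesssim n^{\rho_-/(2\rho_-+1)} .
\]
By (ii), these thresholds are sharp. Beyond them, every estimator with the adaptive rate has error of
order at least $\chi(m,s)$, even when $F$ is exactly Pareto.

For example, take $\rho_-=1/2$, $\rho=2$, $s=0$ and $m\asymp n^{2/3}$. Since $m=o(n^{4/5})$, the rate for
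known $\rho$ is $n^{-2/5}$ by \eqref{e:bks}. For an estimator that adapts to $\rho$, the best rate is
$n^{-1/6}$. So no joint selection of $k_0$ and $k$ can recover \eqref{e:bks} uniformly, even up to
logarithms. This does not contradict the conjecture in \cite[Section 5.5]{bks}, which concerns a fixed
$F$ with an exact second order expansion.

\section{Discussion}\label{s:disc}

Theorem \ref{t:main} reduces questions about the rate, robustness and adaptivity of tail index
estimators to the evaluation of a series. It also shows that trimming suffices. Whatever guarantees any
estimator offers over regular classes, Algorithm \ref{a:main} applied to $C\Theta$ offers the same ones
up to the factor $C^2$.

Several problems remain. The constant $C$ has not been optimized, and Algorithm \ref{a:main} would need
calibration before practical use. Theorem \ref{t:exact} is restricted to $s=0$ and leaves out the boundary
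regime in which sampling noise and contamination are of the same order. We have also not determined
whether the sequential test of \cite{bks} attains the rates of Corollary \ref{c:rate}.

\section{Appendix}

\subsection{Auxiliary Lemmas}

We realize the sample as $\log X_{[i]}=q(U_i)$, where $U_1<\dots<U_n$ are uniform order statistics.

\begin{lemma}\label{l:unif}
Let $1\le i_0\le n$ and $0<\eta\le2$. With probability at least $1-2e^{-i_0\eta^2/8}$,
\begin{equation}\label{e:unif}
|\log(nU_i/i)|\le\eta+1/i\qquad\text{for all }i_0\le i\le n .
\end{equation}
Moreover, with probability tending to one,
\begin{equation}\label{e:lil}
|\log(nU_i/i)|\le7\sqrt{\lambda_n/i}\qquad\text{for all }\log n\le i\le n .
\end{equation}
\end{lemma}

\begin{proof}
By R\'enyi's representation, $-\log U_i=\sum_{l=i}^nE_l/l$ with $E_l$ i.i.d.\ standard exponential. We
have $0\le\sum_{l=i}^n1/l-\log(n/i)\le1/i$, so it suffices to bound $M_i=\sum_{l=i}^n(E_l-1)/l$. This is a
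martingale as $i$ decreases. Now $\log\E e^{y(E_l-1)}\le y^2$ for $|y|\le1/2$, and
$\sum_{l\ge i_0}l^{-2}\le2/i_0$. Doob's inequality therefore gives
\[
\P\Big(\max_{i\ge i_0}|M_i|>\eta\Big)\le2\exp(-t\eta+2t^2/i_0),\qquad0<t\le i_0/2 .
\]
The choice $t=i_0\eta/4$ proves \eqref{e:unif}.

For \eqref{e:lil}, apply \eqref{e:unif} with $\eta=4\sqrt{\lambda_n/i_0}$ to each power of two $i_0$ in
$[\frac12\log n,n]$. There are $O(\log n)$ of them, and each fails with probability at most
$2(\log n)^{-2}$. For $i_0\le i<2i_0$ we have $\eta+1/i\le(4\sqrt2+1)\sqrt{\lambda_n/i}$.
\end{proof}

The next lemma applies the second moment argument of Brown and Low \cite{bl} to a weighted mixture of
alternatives.

\begin{lemma}\label{l:mix}
For $j=0,\dots,J$, let $w_j\in(0,1]$ and $\Delta_j=2^{-j}\Delta_0$, where $0<\Delta_0\le1/2$. Put
$\mu_j=2nw_j\Delta_j^2$. Let $\P_*$ and $\P_j$ be the laws of clean samples from $G_*$ and
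$G_{w_j,\Delta_j}$. If an event $S$ has $\P_*(S)\le\alpha\le1/10$ and $\P_j(S)\ge9/10$ for all $j$, then
\[
\sum_{j=0}^J\frac1{e^{\mu_j}-1}\le5\alpha .
\]
\end{lemma}

\begin{proof}
Put $z_j=\log(1/w_j)$ and $\tau_j=\Delta_j/(1-\Delta_j)$. Under $G_*$ the variable $Z=\log X$ is standard
exponential. The likelihood ratio of one observation is $f_j=1$ on $\{Z\le z_j\}$ and
$f_j=(1+\tau_j)e^{-\tau_j(Z-z_j)}$ on $\{Z>z_j\}$. If $z_i\le z_j$, direct integration gives
\[
\E_*f_if_j-1=\E_*f_i(f_j-1)=w_je^{-\tau_i(z_j-z_i)}\frac{\tau_i\tau_j}{1+\tau_i+\tau_j}
\le w_j\frac{\Delta_i\Delta_j}{1-\Delta_i\Delta_j}.
\]
Hence $\E_*f_if_j\le1+2(w_i\wedge w_j)\Delta_i\Delta_j$ for all $i,j$. Let $\Lambda_j=d\P_j/d\P_*$ and
$p_j=1/(e^{\mu_j}-1)$. For $i\le j$, convexity of the exponential gives
\[
\E_*\Lambda_i\Lambda_j-1\le\exp(2^{i-j}\mu_i)-1\le2^{i-j}/p_i .
\]
Put $p=\sum_jp_j$ and $W=\sum_jp_j(\Lambda_j-1)$. Then
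\[
\E_*W^2\le\sum_jp_j\Big(1+2\sum_{i<j}2^{i-j}\Big)\le3p,\qquad
\E_*W\mathbf 1_S=\sum_jp_j\big(\P_j(S)-\P_*(S)\big)\ge\tfrac45p .
\]
By the Cauchy--Schwarz inequality, $\frac{16}{25}p^2\le3p\alpha$. Thus $p\le5\alpha$.
\end{proof}

\subsection{Proofs for Section \ref{s:model}}\label{s:pf2}

\begin{proof}[Proof of Proposition \ref{p:dev}]
We work on the event \eqref{e:unif} with $i_0=\lceil k/2\rceil$, which has the stated probability. On
it, $|\log(nU_l/l)|\le\eta+2/k\le1$ for $l\ge k/2$. Put $u=U_{3k}$. Then $u\le1\wedge9k/n$, and
$\log(u/U_l)\le2+\log6<4$ for $k/2\le l\le3k$. With $a=q(u)+\xi\log(nu)$, Definition \ref{d:reg}(a) gives
\[
|\log X_{[l]}-a+\xi\log l|\le5b_*+\eta+2/k,\qquad k/2\le l\le3k .
\]
For $k<i\le2k+1$, the indices $i\pm s$ lie in this range and $|\log((i\pm s)/i)|\le2s/k$. By \eqref{e:inter},
\begin{equation}\label{e:band}
|\log Y_{[i]}-a+\xi\log i|\le5b_*+\eta+(2s+2)/k,\qquad k<i\le2k+1 .
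\end{equation}
Summation by parts in \eqref{e:trim} shows that
\[
\hx_{k,2k}=\frac{k+1}k\log Y_{[k+1]}+\frac1k\sum_{i=k+2}^{2k}\log Y_{[i]}-2\log Y_{[2k+1]} .
\]
The absolute values of these coefficients add up to $4$. If $\log Y_{[i]}$ is replaced by $a-\xi\log i$,
the estimator becomes $\xi k^{-1}\sum_{i=k+1}^{2k}i\log(1+1/i)$, which is within $1/(2k)$ of $\xi$. The
error is therefore at most $1/(2k)$ plus four times the bound in \eqref{e:band}.
\end{proof}

\subsection{Proofs for Section \ref{s:opt}}\label{s:pf3}

\begin{proof}[Proof of Theorem \ref{t:main}(ii)]
Let $T$ meet all of $\Theta$. In this proof $u(\eps),m(\eps),s(\eps),N(\eps)$ refer to $C\Theta$. They are
thus computed over $\Theta'_\eps=\{\theta\in\Theta:r_\theta\le\eps/C\}$. Fix $\theta_0\in\Theta$, and let
$\eps$ range over the elements of $\D$ with $\eps\ge Cr_{\theta_0}$. If there are none, there is nothing
to prove.

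\smallskip\noindent\emph{Step 1: one alternative for each accuracy.} Put
\[
\Delta_\eps=3\eps/C,\qquad v_\eps=\inf_{\theta\in\Theta'_\eps}b_\theta^{\leftarrow}(A\Delta_\eps),\qquad
w_\eps=1\wedge(v_\eps+1/n),\qquad\mu_\eps=2nw_\eps\Delta_\eps^2 .
\]
If $w_\eps<1$, some $\theta\in\Theta'_\eps$ has $b_\theta^{\leftarrow}(A\Delta_\eps)<w_\eps$, and hence
$b_\theta(w_\eps)>A\Delta_\eps$. So in all cases $G_{w_\eps,\Delta_\eps}\in\mathcal C_\theta$ for some
$\theta\in\Theta'_\eps$. This law has index $1-\Delta_\eps$, and $r_\theta\le\Delta_\eps/3$. The law
$\P_\eps$ of a clean sample from it therefore satisfies
\begin{equation}\label{e:alt}
\P_\eps(|T-1|>\Delta_\eps/3)\ge9/10 .
\end{equation}
The event $S=\{|T-1|>r_{\theta_0}\}$ contains the event in \eqref{e:alt}. Also
$\P_*(S)\le\alpha_{\theta_0}$, because $G_*\in\mathcal C_{\theta_0}$. Lemma \ref{l:mix} gives
$\sum_\eps(e^{\mu_\eps}-1)^{-1}\le5\alpha_{\theta_0}\le1/2$. Hence $e^{\mu_\eps}\ge3$ and
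\begin{equation}\label{e:sum}
\sum_\eps e^{-3\mu_\eps}\le\frac19\sum_\eps e^{-\mu_\eps}\le\alpha_{\theta_0}.
\end{equation}
From now on we fix $\eps$ and drop the subscript. Since $\mu\ge1$, we have $nw\ge1/(2\Delta^2)\ge2$, and
so $v\ge w-1/n\ge w/2$.

\smallskip\noindent\emph{Step 2: $m(\eps)<2nw$ and $s(\eps)<2nw\Delta$.} Suppose that some corruption of
a $G_*$-sample, allowed by a member of $\Theta'_\eps$, coincides with probability at least $1/2$ with a
clean $G_{w,\Delta}$-sample. By \eqref{e:alt}, under this corruption $|T-1|>\Delta/3$ with probability at
least $2/5$. This contradicts that requirement, so no such corruption exists.

Suppose that $m(\eps)\ge2nw$. Generate the two samples from the same uniforms. By \eqref{e:G} they differ
only in their $M=\#\{i:U_i<w\}$ largest order statistics. Markov's inequality gives $M\le2nw$ with
probability at least $1/2$. On this event, replacing the first sample by the second is an
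$(m(\eps),0)$-corruption. Leaving the sample unchanged otherwise gives the excluded corruption.

Suppose that $s(\eps)\ge2nw\Delta$. The two laws agree below $1/w$. Above $1/w$ each has mass $w$, and the
logarithmic excesses are exponential with means $1$ and $1-\Delta$. Both of these densities dominate
$e^{-x/(1-\Delta)}$, whose integral is $1-\Delta$. So the total variation distance between the laws is at
most $w\Delta$. Under independent maximal couplings, with probability at least $1/2$ the samples differ in
at most $2nw\Delta$ places. This again gives the excluded corruption. (This use of total variation is
standard; see \cite{cgr}.)

\smallskip\noindent\emph{Step 3: the effective sample size.} Every $\theta\in\Theta'_\eps$ has
$b_\theta(v)\le A\Delta$, and hence $b_\theta(1\wedge8v)\le A^4\Delta\le\eps$. Thus
$u(\eps)\ge1\wedge4w$. If $4w\le1$, Step 2 gives $nu(\eps)-m(\eps)\ge2nw$. Otherwise $u(\eps)=1$ and
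$nu(\eps)-m(\eps)\ge3n/4\ge3nw/4$. Moreover, $s(\eps)/\eps\le6nw/C\le nw/4$. It follows that
$N(\eps)\ge nw/2$ and
\[
\eps^2N(\eps)\ge C^2\mu/36\ge3\mu .
\]
Together with \eqref{e:sum}, this is \eqref{e:K} for $C\Theta$.
\end{proof}

For fixed $B$ and $\rho$ in a compact subset of $(0,\infty)$, the Hall classes are regular with a common
$A$. There is also $c_0>0$ such that their envelopes satisfy
\begin{equation}\label{e:c0}
c_0\eps^{1/\rho}\le b^{\leftarrow}(\eps)=1\wedge(\eps/3B)^{1/\rho}\le c_0^{-1}\eps^{1/\rho},
\qquad0<\eps\le1 .
\end{equation}

\begin{proof}[Proof of Corollary \ref{c:rate}]
(i) Let $\Theta$ consist of all the stated requirements with $c'$ replaced by $K\ge1$. For active $\eps$,
both $m(\eps)$ and $s(\eps)/\eps$ are at most $n(\eps/K)^{1/\rho}$. For large $K$, \eqref{e:c0} then gives
$\eps^2N(\eps)\ge\frac12c_0n\eps^{2+1/\rho}$. Now $nr_\theta^{2+1/\rho}\ge K^2\log(1/\alpha_\theta)$. If also
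$c_0K^2\ge4$, the exponents in \eqref{e:K}, in increasing order of $\eps$, are at least
$2\cdot4^j\log(1/\alpha_\theta)$, $j=0,1,\dots$. The sum is therefore at most
$\alpha_\theta^2+\alpha_\theta^8+\dots\le\alpha_\theta$. Theorem \ref{t:main}(i) applies, and we take $c'=CK$.

(ii) We may assume that $Cr\le1$. Take $\eps\in\D$ with $Cr\le\eps<2Cr$. Theorem \ref{t:main}(ii), applied
to the two requirements, gives $\eps^2N(\eps)\ge\log(1/\alpha)$. By \eqref{e:c0},
\[
c_0^{-1}n\eps^{1/\rho}\ge m+s/\eps+\eps^{-2}\log(1/\alpha).
\]
Comparing the left side with each term on the right shows that $\eps$ is at least a constant multiple of
$\psi_\rho(m,s,\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:exact}]
Here $\rho_-$ and $\rho_+$ denote the extreme values of $\rho$ on $\mathcal K$. All estimates are uniform
over pairs in $\Theta_n$. For $v,x>0$ we have $e^{\rho_-x}\le\beta(ve^x)/\beta(v)\le e^{\rho_+x}$. With
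$D=1+e^{\rho_+}$, it follows that
\begin{equation}\label{e:Om}
\rho_-\beta(v)\le\Omega(v)\le D\beta(v),\qquad\Omega(tv)\ge t^{\rho_+}\Omega(v)\quad(0<t\le1).
\end{equation}
The infimum defining $\Omega(v)$ is attained at some $x(v)$ with $(1+e^{\rho_-x(v)})/x(v)\le D$. So $x(v)$
lies in a fixed compact subset of $(0,\infty)$. We shall also use that, for fixed $c>0$,
\begin{equation}\label{e:noise}
\beta(v)\ge c(r_1+r_2)\quad\Longrightarrow\quad nv/\log n\to\infty\ \text{ and }\
\sqrt{\lambda_n/(nv)}=o(\beta(v)).
\end{equation}
Indeed, the hypothesis gives $B_jv^{\rho_j}\ge cr_j/2$ for $j=1$ or $j=2$. By \eqref{e:regime},
$v/(\lambda_n/n)^{1/(2\rho_j+1)}\to\infty$, and both conclusions follow.

\smallskip\noindent\emph{Case $\limsup\Gamma_n<1$.} Choose $\eta\in(0,1/2)$ with $(1+2\eta)\Gamma_n\le1$ for
large $n$. Say that $(\theta,t)\in\Theta_n\times\mathbb R$ \emph{fits} the data if, for some $a\in\mathbb R$,
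\begin{equation}\label{e:fit}
|\log Y_{[i]}-a+t\log i|<(1+\eta)B(i/n)^\rho+7\sqrt{\lambda_n/i},\qquad m\vee\log n<i\le n/\log n,
\end{equation}
where $B,\rho,m$ are the parameters of $\theta$. Let $F$ and the corruption be allowed by $\theta$. On the
event \eqref{e:lil}, in this range of $i$ we have $Y_{[i]}=X_{[i]}$ and $U_i=(1+o(1))i/n\to0$ uniformly.
Hence $|\log(L(1/U_i)/\sigma)|\le(1+o(1))B(i/n)^\rho$. So $(\theta,\xi)$ fits for large $n$, with
$a=\log\sigma+\xi\log n$.

We claim that, for large $n$, any two pairs $(\theta_1,t_1)$ and $(\theta_2,t_2)$ that fit the same data satisfy
\begin{equation}\label{e:pair}
|t_1-t_2|\le r_1+r_2 .
\end{equation}
Let $v_0$ solve $D\beta(v_0)=(r_1+r_2)/2$, and put $v=v_0\vee((m_1\vee m_2)/n)$. Then
$\Omega(v)\le(\frac12\vee\Gamma_n)(r_1+r_2)$. By \eqref{e:regime}, $v$ is at most a fixed negative power of
$n$, and \eqref{e:noise} applies to it. So $i_1=\lfloor nv\rfloor+1$ and $i_2=\lceil nve^{x(v)}\rceil$ lie in
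the range of \eqref{e:fit} for both requirements. Combining the four resulting inequalities gives
\[
|t_1-t_2|\log(i_2/i_1)\le(1+\eta)\big(\beta(i_1/n)+\beta(i_2/n)\big)+28\sqrt{\lambda_n/(nv)} .
\]
By \eqref{e:noise}, $|t_1-t_2|\le(1+\eta+o(1))\Omega(v)$, which proves \eqref{e:pair}.

Define $T=\sup\{t-r_\theta:(\theta,t)\text{ fits}\}$, and put $T=0$ if this is infinite. The supremum is
lower semicontinuous in the data, so $T$ is measurable. If $(\theta,\xi)$ fits, then $T\ge\xi-r_\theta$ by
definition and $T\le\xi+r_\theta$ by \eqref{e:pair}. Thus $T$ can fail only when \eqref{e:lil} fails.

\smallskip\noindent\emph{Case $\liminf\Gamma_n>1$.} There are $\eta\in(0,1)$ and, for large $n$,
requirements $\theta_1,\theta_2$ with $m_1\ge m_2$ and $(1-\eta)^{1+\rho_+}\Omega(m_1/n)>r_1+r_2$. By
\eqref{e:Om} and \eqref{e:noise}, $m_1\to\infty$. Put $w=(1-\eta)m_1/n$ and $\Delta=(1-\eta)\Omega(w)$. By
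\eqref{e:Om}, $\Delta>r_1+r_2$. Define on $(0,1)$
\[
H(u)=\Delta\log(u/w)-(1-\eta)\beta(w),\qquad
g(u)=\begin{cases}H(u),&u\ge w,\\-(1-\eta)\beta(u),&u<w.\end{cases}
\]
The function $g$ is continuous. The definition of $\Omega(w)$ and the monotonicity of $\beta$ give
$|g|\le(1-\eta)\beta$. With $p(u)=B_1u^{\rho_1}/\beta(u)$, set
\[
q_1(u)=\tfrac12\log(1/u)+p(u)g(u),\qquad q_2(u)=\tfrac12\log(1/u)+H(u)-(1-p(u))g(u).
\]
Since $w\to0$ and $\Delta=O(w^{\rho_-})$, both $\sup|g|$ and $\sup_{u\ne w}|ug'(u)|$ tend to zero. Also
$|up'(u)|\le\rho_+$. For large $n$, therefore, $q_1$ and $q_2$ are strictly decreasing. They define
distributions $F_1$ and $F_2$ with indices $1/2$ and $1/2-\Delta$.

For these distributions $\log(L(1/u)/\sigma)$ equals $pg$ and $-(1-p)g$, respectively. These functions tend
to zero uniformly and are bounded in absolute value by $(1-\eta)B_1u^{\rho_1}$ and $(1-\eta)B_2u^{\rho_2}$.
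Hence $F_j\in\Hall(B_j,\rho_j)$ for large $n$.

Finally, $q_1=q_2$ on $[w,1)$, and $\P(U_{m_1+1}\ge w)\to1$ by \eqref{e:unif}. On this event the
$F_2$-sample is an $(m_1,0)$-corruption of the $F_1$-sample built from the same uniforms. An estimator
meeting $\theta_1$ and $\theta_2$ would then, with probability at least $1-2\alpha-o(1)>0$, be within $r_1$
of $1/2$ and within $r_2$ of $1/2-\Delta$. This contradicts $\Delta>r_1+r_2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:normal}]
(i) Let $T$ be the estimator of Corollary \ref{c:rate}(i). Take the point of $[T-a_n,T+a_n]$ nearest to
$\hx_{h,k}$. Its error exceeds that of $T$ by at most $a_n$. Under $(h,0)$-corruptions both $T$ and
$\hx_{h,k}$ equal $\xi+O_P(k^{-1/2})$, by Corollary \ref{c:rate} and \eqref{e:bks}. So
$|T-\hx_{h,k}|\le a_n$ with probability tending to one.

(ii) Under $G_*$ the variables $E_i=i\log(X_{[i]}/X_{[i+1]})$, $i\le n$, with $X_{[n+1]}=1$, are i.i.d.\
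standard exponential. Fix an integer $j\ge1$ and multiply the first $\lfloor k/j\rfloor$ of them by
$1+j^2/\sqrt k$. This is a $(\lfloor k/j\rfloor,0)$-corruption. The likelihood ratio of the corrupted law
has second moment $(1-j^4/k)^{-\lfloor k/j\rfloor}$, which stays bounded as $n\to\infty$. By the
Cauchy--Schwarz inequality, $\sqrt k(T_n-\hx_{0,k})\to0$ in probability under the corruption as well. The
central limit theorem now gives $\sqrt k(T_n-1)\Rightarrow N(j,1)$. It remains to let $j=j_n\to\infty$
sufficiently slowly.
\end{proof}

\subsection{Proofs for Section \ref{s:adapt}}\label{s:pf5}

\begin{proof}[Proof of Corollary \ref{c:joint}]
(i) Let $\Theta$ consist of the stated requirements with $c'$ replaced by $K\ge1$. For active $\eps$, put
$\delta=\eps/K$ and let $\rho$ be the infimum of the second order parameters in $\Theta(\eps)$. Since
$R(\cdot,m,s)\ge\varphi_n(\cdot)$, we have $\varphi_n(\rho)\le\delta$. We claim that every $(m,s)$ occurring
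in $\Theta(\eps)$ satisfies
\[
m/n\le\delta^{1/\rho},\qquad s/n\le\delta^{1+1/\rho}.
\]
If $\chi(m,s)>\varphi_n(\rho_-)$, then $\chi(m,s)\le\delta\le1$, and the claim follows from $\rho\ge\rho_-$.
Otherwise
\[
\frac mn\le\Big(\frac{\lambda_n}n\Big)^{1/(2\rho_-+1)}\le\varphi_n(\rho)^{1/\rho},\qquad
\frac sn\le\Big(\frac{\lambda_n}n\Big)^{(\rho_-+1)/(2\rho_-+1)}\le\varphi_n(\rho)^{1+1/\rho},
\]
because $1/(2\rho+1)$ and $(\rho+1)/(2\rho+1)$ decrease in $\rho$. This proves the claim.

For large $K$, \eqref{e:c0} now gives
$\eps^2N(\eps)\ge\frac12c_0n\eps^{2+1/\rho}\ge\frac12c_0K^2\lambda_n\ge2\lambda_n$. Only $O(\log n)$ values of
$\eps$ are active, so the sum in \eqref{e:K} is $O(1/\log n)$. Theorem \ref{t:main}(i) applies.

(ii) Apply Corollary \ref{c:rate}(ii) with $\rho=\rho_-$ and $r=r_1\vee r_2$.

(iii) Let $\Theta$ be the stated set and consider $C\Theta$. At least a constant multiple of $\log n$
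elements of $\D$ have the form $\eps=Cc\varphi_n(\rho)$ with $\rho\in[\rho_-,\rho_+]$. If $c$ is small,
\eqref{e:c0} gives $\eps^2N(\eps)\le c_0^{-1}(Cc)^2\lambda_n\le\lambda_n/2$ for each of them. For the
requirement with $\rho=\rho_+$, the sum in \eqref{e:K} is then at least of order $\sqrt{\log n}$. By
Theorem \ref{t:main}(ii), $\Theta$ is not attainable.
\end{proof}

\end{document}
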